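\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rn}{\mathbb{R}^n}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ss}{\mathcal{S}}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of Finite Newton-Step Generation\\
by a Two-Vector Quasi-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ansari-\"Onnestam and Forsgren showed that, on a strictly convex
quadratic problem, a quasi-Newton method whose matrices reproduce the
Hessian on two vectors generates the Newton step in finitely many
iterations, whatever step lengths are taken. We give a short proof of
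their theorem, including its formula for every search direction. The
proof follows the sum of the iterate and one of the two stored vectors.
The step length cancels from the recursion for this sum, and one
induction identifies the sum with the minimizer over the current affine
Krylov space. No expansion in a conjugate basis is made, no reduced
Newton system is solved, and no result on conjugate gradients is
assumed.
\end{abstract}

\noindent\textbf{Key words.}
quasi-Newton method, quadratic termination, arbitrary step lengths,
Krylov subspace, change of variables.

\section{Introduction}

Let $H$ be a symmetric positive definite $n\times n$ matrix and let
$c\in\rn$. The problem of interest is
\begin{equation}\label{qp}
  \underset{x\in\rn}{\text{minimize}}\quad \tfrac12x^THx+c^Tx .
  \tag{QP}
\end{equation}
Write $g(x)=Hx+c$ for the gradient and $x^*$ for the solution, so that
the Newton step at $x$ is $x^*-x$. A quasi-Newton method replaces $H$
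by an approximation $B_k$ and iterates
\[
  B_kp_k=-g_k,\qquad x_{k+1}=x_k+\alpha_kp_k,
\]
where $g_k=g(x_k)$. Arithmetic is exact throughout.

Ansari-\"Onnestam and Forsgren~\cite{AF} construct such a method in
which $B_k$ reproduces $H$ on two stored vectors, $p_{k-1}^N$ and
$q_{k-1}$. Their main result \cite[Theorem~5.1]{AF} determines every
$p_k$ for arbitrary step lengths $\alpha_k$. It shows in particular
that $p_k$ is the Newton step as soon as the Krylov subspaces generated
by $g_0$ and $H$ stop growing.

The purpose of this paper is to prove that theorem more simply. The
argument in \cite{AF} computes subspace Newton steps in a conjugate
basis and compares them with the vectors produced by the algorithm. We
instead take the point $y_k=x_k+p_{k-1}^N$ as the variable. It moves
along $q_k$ alone, by an amount in which $\alpha_k$ does not appear.
It is then enough to check that the gradient at $y_k$ is orthogonal to
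the $k$-th Krylov subspace.

Section~\ref{sec:background} fixes notation and describes earlier
work. Section~\ref{sec:change} states the algorithm and makes the
change of variables. Section~\ref{sec:main} proves the theorem and
compares the proof with the original. The two elementary facts used
along the way are proved in Appendix~\ref{sec:appendix}.

\section{Background}\label{sec:background}

Vectors $u$ and $v$ are \emph{conjugate}, written $u\perp_Hv$, if
$u^THv=0$. The symbol $\oplus_H$ denotes the sum of two mutually
conjugate subspaces, either of which may be $\{0\}$.

\begin{definition}
Fix $x_0\in\rn$. Put $\K_{-1}=\K_0=\{0\}$ and
\[
  \K_k=\spn\{g_0,Hg_0,\dots,H^{k-1}g_0\},\qquad k\ge1,
\]
and let $r$ be the least $k\ge0$ with $\K_{k+1}=\K_k$. For every
$k\ge0$, let $\hat x_k$ minimize the objective of \eqref{qp} over
$x_0+\K_k$, and put $\hat g_k=g(\hat x_k)$ and
$\hat q_k=\hat x_{k+1}-\hat x_k$. For $x\in x_0+\K_k$, the vector
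$\hat x_k-x$ is the \emph{subspace Newton step} at $x$.
\end{definition}

By strict convexity, $\hat x_k$ is characterized by its optimality
condition:
\begin{equation}\label{opt}
  x=\hat x_k\quad\Longleftrightarrow\quad
  x\in x_0+\K_k\ \text{ and }\ g(x)\perp\K_k .
\end{equation}
A dimension count (Lemma~\ref{lem:krylov}) gives, for all $k\ge0$,
\begin{equation}\label{grow}
  \K_{k+1}=\K_k+\spn\{\hat g_k\},\qquad\text{and}\qquad
  \hat g_k=0\ \Longleftrightarrow\ k\ge r .
\end{equation}

\subsection{Subspace quasi-Newton matrices}

Let $\sigma>0$, let the columns of $P$ be a basis of a subspace $\Ss$,
and let $\Pi=P(P^TP)^{-1}P^T$ be the orthogonal projector onto $\Ss$.
The matrices used in \cite{AF} are
\[
  B(\Ss,\sigma)=\sigma(I-\Pi)+HP(P^THP)^{-1}P^TH,
\]
with $B(\{0\},\sigma)=\sigma I$. Substitution shows that
$B=B(\Ss,\sigma)$ satisfies
\begin{equation}\label{action}
  Bv=Hv\quad\text{if }v\in\Ss,\qquad\qquad
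  Bv=\sigma(v-\Pi v)\quad\text{if }v\perp_H\Ss .
\end{equation}
These two rules determine $B$, so the choice of basis is immaterial.
The matrix $B$ is positive definite (Lemma~\ref{lem:posdef}).

\subsection{Termination with and without exact line search}

The method of conjugate gradients is due to Hestenes and
Stiefel~\cite{HS}. The two orthogonality checks in our induction are
adapted from its classical analysis; see, e.g., \cite[Chapter~5]{NW}.
Shanno~\cite{Shanno} interprets that method as memoryless BFGS, whose
matrix is $B(\Ss,1)$ with $\Ss$ spanned by the last step. For general
$\Ss$, the matrix $B(\Ss,\sigma)$ is a block BFGS update of
$\sigma I$; see Schnabel~\cite{Schnabel} and Gao and
Goldfarb~\cite{GG}. Conditions under which quasi-Newton methods with
exact line search terminate on \eqref{qp} are given in
\cite{EF,FO,KON}.

Dixon~\cite{Dixon} and Nazareth~\cite{Nazareth} give conjugate
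direction methods that terminate without exact line search, and
Ji~\cite{Ji} obtains termination for full-memory quasi-Newton updates
by modifying the secant directions. The idea of carrying a correction
from the actual iterate to the point that exact searches would have
reached is already in Dixon's work. In \cite{AF}, the vector
$p_{k-1}^N$ is designed to be such a correction.

\section{Eliminating the step length}\label{sec:change}

Algorithm~\ref{alg} is \cite[Algorithm~5.1]{AF}, written in terms of
subspaces. From here on, a quotient with denominator $q^THq$ is read as
zero when $q=0$.

\begin{algorithm}[H]
\caption{The two-vector method of Ansari-\"Onnestam and Forsgren}
\label{alg}
\begin{algorithmic}
\Require $x_0\in\rn$
\State $k\gets0$;\quad $p_{-1}^N\gets0$;\quad $q_{-1}\gets0$;
\While{$g_k\ne0$}
  \State $\Ss_k\gets\spn\{p_{k-1}^N,q_{k-1}\}$;
  \State $B_k\gets B(\Ss_k,\sigma_k)$, for any $\sigma_k>0$;
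  \State $p_k\gets-B_k^{-1}g_k$;
  \State $x_{k+1}\gets x_k+\alpha_kp_k$, for any $\alpha_k\in\mathbb{R}$;
  \State $q_k\gets p_k-p_{k-1}^N$;\quad
         $t_k\gets-g_k^Tq_k/(q_k^THq_k)$;
  \State $p_k^N\gets(t_k-1)q_k+(1-\alpha_k)p_k$;
  \State $k\gets k+1$;
\EndWhile
\end{algorithmic}
\end{algorithm}

The version in \cite{AF} has branches that select a basis of
$\Ss_{k+1}$. It also lists the update $p_k^N=(1-\alpha_k)p_{k-1}^N$
separately for $q_k=0$. This agrees with the update above, since then
$p_k=p_{k-1}^N$.

\begin{lemma}\label{lem:change}
Let $y_k=x_k+p_{k-1}^N$. At every iteration of Algorithm~\ref{alg},
\[
  B_kq_k=-g(y_k)\qquad\text{and}\qquad y_{k+1}=y_k+t_kq_k .
\]
\end{lemma}

\begin{proof}
Since $p_{k-1}^N\in\Ss_k$, the first rule in \eqref{action} gives
$B_kq_k=-g_k-Hp_{k-1}^N=-g(y_k)$. Adding the updates of $x_{k+1}$ and
$p_k^N$ cancels $\alpha_k$ and leaves
$y_{k+1}=x_k+p_k+(t_k-1)q_k=y_k+t_kq_k$.
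\end{proof}

Thus the points $y_k$ follow a quasi-Newton iteration of their own,
with the same matrices $B_k$ and with search directions $q_k$.

\section{Finite generation of the Newton step}\label{sec:main}

The following is \cite[Theorem~5.1]{AF}, with the step to which that
theorem refers written out in full.

\begin{theorem}[Ansari-\"Onnestam and Forsgren]\label{thm}
Run Algorithm~\ref{alg} with arbitrary $\alpha_i\in\mathbb{R}$ and
$\sigma_i>0$. At every iteration $k$ that is carried out,
$x_k\in x_0+\K_k$, the vector $p_{k-1}^N$ is the subspace Newton step
$\hat x_k-x_k$, and
\begin{equation}\label{step}
  p_k=(\hat x_k-x_k)+q_k,\qquad q_k=\frac{d_k}{\sigma_k},
  \qquad\text{where}\quad
  d_k=-\hat g_k+\frac{\hat g_k^THq_{k-1}}{q_{k-1}^THq_{k-1}}\,q_{k-1}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] If $k<r$, then $q_k=(\widehat\sigma_k/\sigma_k)\hat q_k\ne0$,
  where $\widehat\sigma_k=d_k^THd_k/(\hat g_k^T\hat g_k)$.
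\item[(ii)] If $k\ge r$, then $q_k=0$ and $p_k$ is the Newton step
  $x^*-x_k$, so that $\alpha_k=1$ ends the algorithm at $x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show by induction that
\begin{equation}\label{inv}
  y_k=\hat x_k,\qquad \Ss_k\subseteq\K_k,\qquad
  \K_k=\K_{k-1}\oplus_H\spn\{q_{k-1}\}.
\end{equation}
For $k=0$ we have $y_0=x_0$, and all the subspaces are $\{0\}$. Assume
\eqref{inv} at the start of iteration $k$.

\emph{The direction $q_k$.}
The coefficient in $d_k$ makes $d_k$ conjugate to $q_{k-1}$. Both terms
of $d_k$ are conjugate to $\K_{k-1}$: the first because
$\hat g_k\perp\K_k\supseteq H\K_{k-1}$, and the second by \eqref{inv}.
Hence $d_k\perp_H\K_k$. As $d_k+\hat g_k\in\K_k$, it follows from
\eqref{grow} that
\[
  \K_{k+1}=\K_k\oplus_H\spn\{d_k\}.
\]
Now $d_k\perp_H\Ss_k$, $\hat g_k\perp\Ss_k$ and $q_{k-1}\in\Ss_k$, so
the second rule in \eqref{action} gives $B_kd_k=-\sigma_k\hat g_k$.
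Lemma~\ref{lem:change} gives $B_kq_k=-\hat g_k$, and therefore
$q_k=d_k/\sigma_k$. This proves the third part of \eqref{inv} for
$k+1$. The second part follows from
$\Ss_{k+1}\subseteq\spn\{p_{k-1}^N,q_k\}\subseteq\K_{k+1}$.

\emph{The point $y_{k+1}$.}
By Lemma~\ref{lem:change}, $y_{k+1}=\hat x_k+t_kq_k\in x_0+\K_{k+1}$.
Its gradient $\hat g_k+t_kHq_k$ is orthogonal to $\K_k$, because both
terms are. Since $\hat g_k=g_k+Hp_{k-1}^N$ and $q_k\perp_Hp_{k-1}^N$,
the definition of $t_k$ also gives
\[
  q_k^Tg(y_{k+1})=q_k^Tg_k+t_kq_k^THq_k=0 .
\]
Thus $g(y_{k+1})\perp\K_{k+1}$, and $y_{k+1}=\hat x_{k+1}$ by
\eqref{opt}. The induction is complete. It shows that
$\hat x_k-x_k=p_{k-1}^N\in\K_k$ and that \eqref{step} holds.

If $k\ge r$, then $\hat g_k=0$ by \eqref{grow}, so $d_k=0$ and
$\hat x_k=x^*$. This is (ii). If $k<r$, then
$g_k^Td_k=\hat g_k^Td_k=-\hat g_k^T\hat g_k\ne0$. Hence $d_k\ne0$ and
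\[
  \hat q_k=y_{k+1}-y_k=t_kq_k
  =-\frac{g_k^Td_k}{d_k^THd_k}\,d_k=\frac{d_k}{\widehat\sigma_k},
\]
which is (i).
\end{proof}

Two details complete the match with \cite{AF}. For $1\le k<r$, the
identity $d_k^THd_k=-\hat g_k^THd_k$ gives
\[
  \widehat\sigma_k=
  \frac{(\hat g_k^TH\hat g_k)(q_{k-1}^THq_{k-1})-(\hat g_k^THq_{k-1})^2}
       {(\hat g_k^T\hat g_k)(q_{k-1}^THq_{k-1})},
\]
which is the constant defined there. Also, when $q_k=0$ and the
algorithm continues, \cite{AF} takes $p_k^N$ alone as the basis of
$\Ss_{k+1}$. This is valid, since then $k\ge r$ and
$p_k^N=x^*-x_{k+1}\ne0$.

The proof shares with the original the evaluation of $B_k$ on
$p_{k-1}^N$ and on $d_k$, which comes from
\cite[Proposition~4.1]{AF}. It removes the following parts.
\begin{itemize}
\item The update of $p_k^N$ is justified in \cite{AF} by expanding
  subspace Newton steps in the basis $q_0,\dots,q_k$ and following the
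  effect of $\alpha_k$ on the coefficients
  \cite[Lemma~3.1 and (5.1)]{AF}. Here $\alpha_k$ cancels beforehand,
  and \eqref{opt} does the rest.
\item The vector $\hat q_k$ and the constant $\widehat\sigma_k$ are
  found in \cite[Proposition~3.1]{AF} by solving a reduced Newton
  system of order $k+1$. Here they are read off from
  $y_{k+1}-y_k=t_kq_k$.
\item The full-memory matrix of \cite[Lemma~4.1]{AF} is not
  introduced, and the conjugacy of the $\hat q_k$ is a consequence of
  the proof instead of an input.
\item No second induction is needed for $k>r$, because \eqref{inv}
  remains valid when the subspaces stop growing.
\end{itemize}

The theorem also determines exactly when the algorithm stops.

\begin{corollary}\label{cor}
Let $g_0\ne0$. Algorithm~\ref{alg} performs at least $r$ iterations. It
performs exactly $r$ if and only if
\[
  \alpha_{r-1}=\sigma_{r-1}/\widehat\sigma_{r-1}
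  \qquad\text{and}\qquad
  (1-\alpha_{r-1})(\hat x_{r-1}-x_{r-1})=0 .
\]
Otherwise it runs until $\alpha_k=1$ is chosen for some $k\ge r$, and
then stops.
\end{corollary}

\begin{proof}
For $k<r$ we have $x_k\in x_0+\K_k$, whereas $x^*\notin x_0+\K_k$ by
\eqref{grow}. By \eqref{step} and part (i) of Theorem~\ref{thm},
\[
  x^*-x_r=(1-\alpha_{r-1})(\hat x_{r-1}-x_{r-1})
  +\Bigl(1-\alpha_{r-1}\frac{\widehat\sigma_{r-1}}{\sigma_{r-1}}\Bigr)
   \hat q_{r-1}.
\]
The two terms are conjugate, so their sum vanishes only if both do, and
$\hat q_{r-1}\ne0$. For $k\ge r$, part (ii) gives
$x^*-x_{k+1}=(1-\alpha_k)(x^*-x_k)$.
\end{proof}

This adds the case $x_{r-1}=\hat x_{r-1}$, which is missing from
\cite[Corollary~5.1]{AF}. That case arises under exact line search,
where $r$ iterations suffice for every choice of the $\sigma_k$.

\section{Conclusion}

The theorem of Ansari-\"Onnestam and Forsgren follows from one
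cancellation and one induction. The points $x_k+p_{k-1}^N$ are the
conjugate gradient iterates $\hat x_k$, and the step lengths affect
only the offset $p_{k-1}^N$ between these points and the actual
iterates. The offset lies in $\K_k$, so it is orthogonal to $\hat g_k$
and conjugate to $d_k$. For this reason it changes neither the
direction $q_k$ nor the multiplier $t_k$.

\appendix
\section{Two facts from linear algebra}\label{sec:appendix}

Both facts are standard, and the second is also
\cite[Lemma~A.1]{AF}. The proofs are included so that nothing above
rests on a citation.

\begin{lemma}\label{lem:krylov}
For every $k\ge0$, $\K_{k+1}=\K_k+\spn\{\hat g_k\}$, and $\hat g_k=0$
if and only if $k\ge r$.
\end{lemma}

\begin{proof}
We have $\hat g_k\in g_0+H\K_k\subseteq\K_{k+1}$ and
$\hat g_k\perp\K_k$. If $k\ge r$, then $\K_{k+1}=\K_k$ because
$H\K_r\subseteq\K_r$, and so $\hat g_k=0$. If $k<r$, then
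$g_0,\dots,H^kg_0$ are linearly independent. Hence $\hat g_k\ne0$, and
$\hat g_k$ spans the one-dimensional orthogonal complement of $\K_k$ in
$\K_{k+1}$.
\end{proof}

\begin{lemma}\label{lem:posdef}
For every subspace $\Ss$ and every $\sigma>0$, the matrix
$B=B(\Ss,\sigma)$ is positive definite.
\end{lemma}

\begin{proof}
The second term of $B$ is positive semidefinite, so
$v^TBv\ge\sigma\|v-\Pi v\|^2>0$ for $v\notin\Ss$. For nonzero
$v\in\Ss$, \eqref{action} gives $v^TBv=v^THv>0$.
\end{proof}

\end{document}
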